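# Asymptotic optimality with independent errors when labels are lost

Claude

*Autonomous unpublished manuscript*

## Abstract

In on-line classification, a randomised Transductive Confidence Machine (TCM) makes errors independently and with probability exactly δ, and it can be designed to make asymptotically as few uncertain predictions as possible. Independence relies on seeing every label: the known results for incomplete feedback control only the frequency of errors. This paper determines when both properties can be kept if each label is lost with probability $u$. The main result is a single region predictor, knowing neither $u$ nor the distribution of the examples, whose errors at every level δ are exactly independent with probability δ, including the errors it never sees. It is asymptotically optimal under every distribution whenever $(u,\delta)$ satisfies an explicit inequality. When the inequality fails, optimality is in general impossible, even if $u$ and the distribution are known. For $u=0$ all levels are covered. At the confidence level 95%, about 32% of the labels may be lost.

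## 1 Region predictors

Examples $(x_1,y_1),(x_2,y_2),\ldots$ are drawn independently from a distribution $P$ on $\mathbf X\times\mathbf Y$. The object space $\mathbf X$ is a standard Borel space and the label space $\mathbf Y$ is finite. We add a *loss rate* $u\in[0,1)$ to the protocol of Vovk [9]:

FOR $n=1,2,\ldots$:

- Nature outputs $x_n$;
- Predictor outputs a region $\Gamma_n^\delta\subseteq\mathbf Y$ for each significance level $\delta\in(0,1)$;
- with probability $u$ the label $y_n$ is lost, and otherwise it is shown to Predictor;
- $\mathrm{err}_n^\delta:=\mathbf 1\{y_n\notin\Gamma_n^\delta\}$ and $\mathrm{unc}_n^\delta:=\mathbf 1\{|\Gamma_n^\delta|>1\}$

END FOR.

The losses are independent of each other, of the examples, and of Predictor's random numbers. An error counts whether or not the label is shown. A prediction with more than one label is *uncertain*. We write $\mathrm{Err}_n^\delta$ and $\mathrm{Unc}_n^\delta$ for the numbers of errors and of uncertain predictions in the first $n$ trials.

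A *region predictor* is a measurable randomised strategy for Predictor whose regions are nested: $\Gamma_n^{\delta}\supseteq\Gamma_n^{\delta'}$ for $\delta\le\delta'$.

## 2 Exactly valid and asymptotically optimal region predictors

A region predictor is *exactly valid at* $(u,\delta)$ if, for the loss rate $u$ and every $P$, the variables $\mathrm{err}_1^\delta,\mathrm{err}_2^\delta,\ldots$ are independent and equal to 1 with probability δ. Probability here refers to the examples, the losses and the random numbers. Exact validity is much stronger than being *well-calibrated*, which asks only that $\limsup_n\mathrm{Err}_n^\delta/n\le\delta$ almost surely.

Let $f(x):=\max_yP(y\mid x)$. The *success curve* of $P$ can be written as

$$\mathbf S(\delta):=\min\bigl\{1-\mathbb E\varphi(x):\ \varphi:\mathbf X\to[0,1],\ \mathbb E\,\varphi(x)(1-f(x))\le\delta\bigr\}.\tag{1}$$

It is continuous, and every well-calibrated randomised predictor satisfies

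$$\liminf_n\mathrm{Unc}_n^\delta/n\ge\mathbf S(\delta)\quad\text{a.s.}\tag{2}$$

([9], Lemma 2 and Theorem 1r). This also holds in our protocol, since a predictor that sees all labels can simulate the losses. A predictor is *asymptotically optimal under $P$ at* $(u,\delta)$ if $\mathrm{Unc}_n^\delta/n\to\mathbf S(\delta)$ almost surely.

Put $\mathrm{kl}(q,p):=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. Call the pair $(u,\delta)$ *admissible* if

$$2\,\mathrm{kl}\bigl(\delta+u(q-\delta),\delta\bigr)\le u\,\mathrm{kl}(q,\delta)\qquad\text{for all }q\in[0,1].\tag{3}$$

Lemma 1 in the appendix describes these pairs. For $u=0$ every level is admissible, and for $u>1/2$ none is. For $0<u\le1/2$ the admissible levels form an interval $[\underline\delta(u),1-\underline\delta(u)]$, with $\underline\delta(u)$ of order $u^2$. A sufficient condition is

$$\frac u{1-u}\le2\sqrt{\delta(1-\delta)}.\tag{4}$$

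| δ | 0.01 | 0.05 | 0.1 | 0.5 |
|---|---|---|---|---|
| loss rate allowed by (4), rounded down | 0.16 | 0.30 | 0.37 | 0.5 |
| largest admissible loss rate, numerically | 0.185 | 0.32 | 0.39 | 0.5 |

**Theorem 1** *Suppose that $(u,\delta)$ is not admissible and $|\mathbf Y|>1/(1-\delta)$. There is a distribution $P$ with $\mathbf S(\delta)=0$ under which every region predictor that is exactly valid at $(u,\delta)$ satisfies*

$$\liminf_n\mathbb E\,\mathrm{Unc}_n^\delta/n>0 .$$

*In particular, no such predictor is asymptotically optimal under $P$.*

The predictor in this theorem may depend on $P$, $u$ and δ. Two labels suffice when $\delta<1/2$.

## 3 Transductive Confidence Machine

A randomised TCM gives each candidate label a p-value by ranking its strangeness among that of the earlier examples, with ties broken at random. It outputs the labels whose p-value exceeds δ. For $u=0$ every randomised TCM is exactly valid [10]. The main theorem of [9] (Theorems 2 and 2r) says that the strangeness measure

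$$\alpha(x,y):=\begin{cases}0&\text{if }y=\hat y(x)\\ f(x)&\text{otherwise,}\end{cases}\qquad \hat y(x)\in\arg\max_yP(y\mid x),\tag{5}$$

makes it asymptotically optimal under the given $P$. Vovk [11] later removed the need to know $P$, again for $u=0$.

Incomplete feedback was studied by Ryabko, Vovk and Gammerman [6] and by Nouretdinov and Vovk [4]; see also [12], §4.3. Under mild conditions, a TCM run on the labels that have arrived remains well-calibrated and keeps its asymptotic performance. Recent work on restricted feedback, such as [7], bounds cumulative coverage and regret.

These results do not give exact validity. If a TCM simply skips lost labels, then losing $y_n$ makes trials $n$ and $n+1$ share a training set. Their errors are then positively correlated, unless the error probability given that set is constant. Restarting the TCM after each loss restores exact validity, but leaves it with training sets of bounded mean size.

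## 4 An asymptotically optimal predictor for lost labels

The main result is the converse of Theorem 1.

**Theorem 2** *There is a region predictor, depending only on $\mathbf X$ and $\mathbf Y$, that is exactly valid at every pair $(u,\delta)$ and asymptotically optimal under every $P$ at every admissible pair $(u,\delta)$.*

For $u=0$ this gives the conclusions of [9] and [11] on errors and uncertain predictions. If optimality is required under one known $P$, as in [9], the proof works for any measurable space $\mathbf X$.

The predictor is not itself a TCM. On most trials it uses an estimate of (5), with p-values computed from a separate sample as in the inductive method of [5]. The other trials serve to collect data and to adjust the distribution of the error sequence. This section describes a block of trials in which that distribution is nearly right, and §5 makes it exactly right.

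A *grading* is a measurable function $g:\mathbf X\times\mathbf Y\times[0,1]\to\{1,\ldots,d\}$, to be thought of as a rounded p-value. Using fresh uniform random numbers τ and $U$, an example $(x,y)$ receives the *grade* $g(x,y,\tau)$ and the *value* $W=(g(x,y,\tau)-U)/d$. For a distribution π of grades, put $\operatorname{dev}(\pi):=\max_i|d\pi(i)-1|$. There are three kinds of trial.

- At an *ordinary* trial, Predictor outputs $\{y:(g(x,y,\tau)-U)/d>\delta\}$. It errs when $W\le\delta$.
- At an *idle* trial, Predictor draws a uniform $U$ and outputs ∅ if $U\le\delta$ and $\mathbf Y$ otherwise.
- At a *forced* trial, Predictor outputs ∅ or $\mathbf Y$ by a rule given below.

Fix $\bar u\in(0,1/2]$, an integer $d\ge2$, a rational $\varepsilon\in(0,1)$ and $\eta\in(0,1)$. For now we consider only levels in $\mathcal I:=[\underline\delta(\bar u),1-\underline\delta(\bar u)]$.

A *tuning* consists of rationals $\beta,\rho\in(0,1)$, an integer $J$, numbers $\vartheta\in(0,1)$ and $A>0$, and the law of a random function $\Xi:\mathcal I\to\mathbb R^J$. Let ℓ be a large integer for which

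$$m:=(1-\varepsilon)\ell,\qquad k:=\rho m,\qquad n_0:=k(2-\beta)/\beta$$

are integers.

A *working block* has $J$ rounds of ℓ trials, so its length is $L:=J\ell$. It is given $n_0$ fresh labelled examples, called *sample* 0, and it collects further samples as it proceeds. Let $\tilde F_j$ be the empirical distribution function of the values in sample $j$. Let $F_j$ be its linear interpolation between the points $0,1/d,\ldots,1$; this depends on the grades only. Sample $j$ *fails* if $\sup|\tilde F_j-F_0|>A/\sqrt\ell$. Define

$$H_1:=F_0,\qquad H_{j+1}:=(1-\beta)H_j+\beta F_j,\qquad G_j(\delta):=\ell\delta-mH_j(\delta)+\sqrt\ell\,\Xi_j(\delta).\tag{6}$$

The block runs as follows, where "stop" means that all its remaining trials are idle.

1. Draw Ξ and an independent $V$ uniform on $[1,2]$. Stop if sample 0 fails or its empirical grade distribution has $\operatorname{dev}>V\vartheta$.
2. If the block has not stopped, round $j$ is *active*. Assign its trials by a uniformly random permutation to $m$ ordinary slots and to forced slots numbered $1,\ldots,\varepsilon\ell$. In forced slot $i$, output ∅ if $i\le G_j(\delta)$ and $\mathbf Y$ otherwise.
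3. After an active round $j<J$, stop if fewer than $k$ of its ordinary labels were shown. Otherwise choose $k$ of these examples at random as sample $j$, and stop if it fails.

The term $-mH_j$ in (6) cancels the unknown mean number of ordinary errors. It also correlates the rounds: positively because they share an estimate, and negatively because an observed excess of errors is paid back later. When at least half of the labels survive, the second effect is the stronger. The noise Ξ supplies the missing covariance.

We may regard examples and losses as attached to slots and drawn in advance for all rounds. Let $N$ be the first round in which fewer than $k$ ordinary labels survive, with $N:=J$ if there is none. By symmetry of the slots, the law of the errors given the losses depends only on $N$.

An *urn* is a bag of $M:=2(n_0+Jm)$ grades, identified with its empirical distribution π. Let $\mu^{\pi,N}_\delta$ be the law of the block's error sequence at level δ, given $N$, when the grades of sample 0 and of the ordinary slots are drawn from the urn without replacement. Let $B_\delta$ be the law of $L$ independent Bernoulli(δ) variables.

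**Proposition 1** *For all $\bar u,d,\varepsilon,\eta$ there is a tuning with $n_0\le\varepsilon L$ such that the following hold for all sufficiently large ℓ.*

*(a) The regions of the working block are nested on $\mathcal I$.*

*(b) For every urn π and every $N$,*

$$\nu^{\pi,N}_\delta:=\bigl((1+\eta)B_\delta-\mu_\delta^{\pi,N}\bigr)/\eta$$

*is a probability distribution on $\{0,1\}^L$. It is continuous and stochastically increasing in $\delta\in\mathcal I$.*

*(c) If $u\le\bar u$ and the grades are i.i.d. from a distribution with $\operatorname{dev}\le\vartheta/2$, then all rounds are active with probability at least $1-\eta$.*

Here "stochastically increasing" means that the probability of every upward closed set is non-decreasing.

## 5 Correction blocks and the complete predictor

A stochastically increasing family of distributions on a finite partially ordered set, indexed by an interval, is the family of marginals of a process with non-decreasing paths (Kamae and Krengel [2]). Given π and $N$, a *correction block* draws such a process with marginals $\nu_\delta^{\pi,N}$. At its $i$th trial and level δ, it outputs ∅ if coordinate $i$ of the process at δ is 1, and $\mathbf Y$ otherwise. Simulating the remainder left by an approximation is an idea familiar from Bernoulli factories [3].

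Both kinds of block are extended to all levels using a fresh uniform $U'$ at each trial. Write $\mathcal I=[a,1-a]$.

- For $\delta<a$, output $\Gamma^a$ if $U'\le\delta/a$ and $\mathbf Y$ otherwise.
- For $\delta>1-a$, output $\Gamma^{1-a}$ if $U'\le(1-\delta)/a$ and ∅ otherwise.

This preserves nesting. It also turns independent errors of the right probability at the endpoints of $\mathcal I$ into such errors outside $\mathcal I$.

For $s\ge2$, an *epoch of order $s$* uses $d=s$, $\varepsilon=1/s$ and $\eta=1/s^2$. Take a tuning for each $\bar u\in\{1/(2s),2/(2s),\ldots,1/2\}$. Choose a common block length $L\ge s^3$ for which Proposition 1 holds for all these tunings. We also take $L$ so large that, for each of them, an empirical distribution function based on at least $L/3$ observations is uniformly within $\vartheta/(4s)$ of the true one with probability at least $1-1/s$. This is possible by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

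The epoch has $(s+10)L$ trials. The first $10L$ are idle and are used as follows.

1. From the first $L$ trials compute the fraction $\hat u$ of lost labels, and select the least available $\bar u\ge\min(\hat u+1/s,1/2)$. Also compute an estimate $\hat P(y\mid x)$ by a method that is $L^1$-consistent under every $P$. Such methods exist on $\mathbb R$ [8], and hence on every standard Borel space. (If $P$ is known, use $P$ itself.)
2. Define α by (5) with $\hat P$ in place of $P$. Let $\alpha_1,\ldots,\alpha_{n'}$ be its values on the labelled examples among the next $L$ trials. Put
$$\hat p(x,y,\tau):=\frac{\#\{i:\alpha_i>\alpha(x,y)\}+\tau\,\#\{i:\alpha_i=\alpha(x,y)\}}{n'},\qquad g:=\max(1,\lceil s\hat p\rceil).$$
Arbitrary defaults are used in steps 1 and 2 if no labels arrive.
3. If the next $7L$ trials yield fewer than $3L$ labels, the whole epoch is idle. Otherwise take from them $s$ disjoint samples of size $n_0$, one for each block, and $M$ further examples whose grades form an urn $\pi'$. There are enough, since $sn_0\le L$ and $M\le2L$.
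4. Use the losses in the next $L$ trials to generate an independent copy $N'$ of $N$.

Then come $s$ blocks. Before each of them a coin is tossed. With probability $1/(1+\eta)$ the block is a working block. Otherwise it is the correction block for $(\pi',N')$, and the rest of the epoch is idle.

The predictor of Theorem 2 runs one epoch after another, each starting afresh. The orders tend to infinity so slowly that the $i$th epoch has length $O(i^{1/4})$.

## 6 Conclusion

Independent errors and asymptotic optimality can both survive the random loss of a constant fraction of the labels, and (3) says exactly how large that fraction can be. It matters that validity is averaged over the losses: for a fixed pattern of losses with frequency in $(0,1)$, the conclusion of Theorem 1 holds whether or not (3) does (see the end of its proof).

Two questions are left open:

- What is the least frequency of uncertain predictions for a given $P$ at an inadmissible pair? Theorem 1 shows only that it exceeds $\mathbf S(\delta)$ for some $P$.
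- Can the construction be made practical? It uses very long blocks, and no bound on its running time or rate of convergence is claimed.

## Appendix: Proofs

### Properties of admissible pairs

**Lemma 1** *No pair with $u>1/2$ is admissible. For $0<u\le1/2$ the admissible levels form an interval $[\underline\delta(u),1-\underline\delta(u)]$. It contains all δ satisfying (4), and $\underline\delta(u)\ge u^2/e^2$. With $\underline\delta(0):=0$, the function $\underline\delta$ is continuous on $[0,1/2)$.*

**Proof** Let $u>0$ and, by symmetry, $\delta\le1/2$. Put $v:=\delta(1-\delta)$, $\bar q:=\delta+u(q-\delta)$ and

$$h(q):=\mathrm{kl}(q,\delta)-(2/u)\,\mathrm{kl}(\bar q,\delta).$$

Admissibility means $h\ge0$. We have $h(\delta)=0$ and $h'(q)=\operatorname{logit}q-2\operatorname{logit}\bar q+\operatorname{logit}\delta$. So $h'(q)$ has the sign of

$$\delta q(1-\bar q)^2-(1-\delta)(1-q)\bar q^2=(q-\delta)\bigl[(1-u)^2v-u^2q(1-q)\bigr].$$

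Under (4) the bracket is non-negative, so $h\ge0$. If $u>1/2$, or if $u=1/2$ and $\delta<1/2$, the bracket is negative just to the right of δ, and so is $h$.

Now let $u<1/2$. Then (4) fails exactly for δ below some $\delta_1<1/2$. For such δ the bracket is negative exactly on an interval $(1-q_+,q_+)$ lying to the right of δ, where $q_+(1-q_+)=v(1-u)^2/u^2$. Hence admissibility is equivalent to $h(q_+)\ge0$.

Put $\Lambda:=\operatorname{logit}q_+-\operatorname{logit}\delta>0$. Since $h'(q_+)=0$, we may differentiate $h(q_+)$ in δ holding $q-\delta$ fixed. This gives

$$\frac{d}{d\delta}h(q_+)=\frac{q_+-\delta}{v}-\frac{1-u}{u}\Lambda=\frac{1-u}u\Bigl(2\sinh\frac\Lambda2-\Lambda\Bigr)>0 .$$

As $\delta\uparrow\delta_1$, the value $h(q_+)$ tends to a positive limit, because for $\delta=\delta_1$ the function $h$ is strictly increasing on $[\delta_1,1/2]$. For $\delta<u^2/e^2$, the bound $\mathrm{kl}(u,\delta)\ge u\ln(u/(e\delta))$ gives $h(1)\le\ln(e^2\delta/u^2)<0$.

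Thus $h(q_+)$ has a unique zero $\underline\delta(u)\in[u^2/e^2,\delta_1)$. It is continuous in $u$ by the implicit function theorem, and it tends to 0 as $u\to0$ because $\delta_1$ does. ∎

We will use the weighted Jensen–Shannon divergence, known in testing with training samples from [1]:

$$\mathrm{JS}_w(p,q):=\min_\omega\bigl[(1-w)\mathrm{kl}(p,\omega)+w\,\mathrm{kl}(q,\omega)\bigr]=w\,\mathrm{kl}(q,p)-\mathrm{kl}(p+w(q-p),p).$$

The minimum is attained at $\omega=p+w(q-p)$. Condition (3) is equivalent to

$$\mathrm{kl}(\delta+u(q-\delta),\delta)\le\mathrm{JS}_u(\delta,q)\qquad\text{for all }q.\tag{7}$$

### Proof of Theorem 1

Fix one object and one label $y^*$. Let $P_q$ be concentrated on that object, give $y^*$ probability $1-q$, and divide $q$ equally among the other labels. Take $P:=P_\delta$. The assumption on $|\mathbf Y|$ makes $y^*$ the unique most probable label, and $\mathbf S(\delta)=0$.

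Suppose that an exactly valid predictor has $\mathbb E\,\mathrm{Unc}_n^\delta=o(n)$ along a subsequence, and restrict $n$ to it. The region $\{y^*\}$ errs with probability δ. Every other region of size at most 1 errs with probability at least $1-\delta/(|\mathbf Y|-1)>\delta$. Since $\mathbb E\,\mathrm{Err}_n^\delta=\delta n$, the expected number of regions different from $\{y^*\}$ is $o(n)$.

Fix $q$ and put $\bar q:=\delta+u(q-\delta)$. Let $Q$ be the law of the first $n$ trials when the shown labels come from $P_\delta$ and the lost labels from $P_q$. What Predictor sees has the same law under $Q$ as under $P$. Therefore $\mathbb E_Q\mathrm{Err}_n^\delta=\bar qn+o(n)$.

The Kullback–Leibler divergence of $Q$ from the law of the first $n$ trials under $P_{\bar q}$ is $n\,\mathrm{JS}_u(\delta,q)$. Under $P_{\bar q}$ the errors are independent Bernoulli(δ). Data processing, superadditivity of the divergence from a product measure, and convexity give

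$$n\,\mathrm{JS}_u(\delta,q)\ge\sum_{i\le n}\mathrm{kl}(\mathbb E_Q\mathrm{err}_i^\delta,\delta)\ge n\,\mathrm{kl}(\bar q+o(1),\delta).$$

So (7) holds, which is a contradiction. ∎

For a fixed pattern of losses with frequency $u\in(0,1)$, keep only the lost trials in the last sum. This yields $\mathrm{JS}_u(\delta,q)\ge u\,\mathrm{kl}(q,\delta)$, which is false for every $q\ne\delta$.

### Proof of Proposition 1

The parameters are chosen in the order $\beta,\rho,J,\Xi,\vartheta,A,\ell$. Constants denoted by $K$ or implicit in $O(\cdot)$ do not depend on ℓ, δ, the urn or $N$, unless stated otherwise. Throughout, $v:=\delta(1-\delta)$. By symmetry we may take sample $j\ge1$ to consist of the first $k$ ordinary slots of round $j$. This defines $H_j$ and $G_j$ for all rounds, active or not.

**Step 1: two inequalities.** We choose $\beta\le\varepsilon/2$ and ρ with

$$\frac{1-\beta}{2-\beta}\le\rho<1-\bar u .\tag{8}$$

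This is possible since $\bar u\le1/2$, and it implies $m/n_0\le\beta/(1-\beta)$. Put $w:=m/(n_0+m)$.

We claim that if β is small and ρ is close to $1-\bar u$, there is $\lambda>0$ with the following property. For all small ϑ, all $\delta\in\mathcal I$, all $|p-\delta|\le3\vartheta$ and all $q\in[0,1]$,

$$(1+\lambda)\,\mathrm{kl}\bigl(\delta+(1-\varepsilon)(1-\rho)(q-p),\delta\bigr)\le(1-\varepsilon)\,\mathrm{JS}_{1-\rho}(p,q),\tag{9}$$

$$(1+\lambda)\,\mathrm{kl}\bigl(\delta+(1-\varepsilon)(q-p),\delta\bigr)\le(1-\varepsilon)\,\mathrm{JS}_w(p,q)/w .\tag{10}$$

For small ϑ the first arguments of kl on the left stay in a compact subset of $(0,1)$. The ratio $\mathrm{kl}(q,p)/(q-p)^2$ extends to a continuous positive function on $(0,1)\times[0,1]$. So after division by $(q-p)^2$, both sides of (9) and (10) are continuous in all variables. This includes $w=0$, where $\mathrm{JS}_w(p,q)/w$ becomes $\mathrm{kl}(q,p)$.

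At $\lambda=0$, $p=\delta$, $\rho=1-\bar u$, $w=0$, the divided inequalities are strict. For $q\ne\delta$ this follows from (7) and strict convexity of $\mathrm{kl}(\cdot,\delta)$. For $q=\delta$ they reduce to $(1-\varepsilon)\bar u<1-\bar u$ and $1-\varepsilon<1$. Compactness of $\mathcal I\times[0,1]$ proves the claim.

Take $J\ge2/(\beta\varepsilon)$, so that $n_0\le\varepsilon L$.

**Step 2: the noise.** Let $S_j$ be the number of ordinary slots of round $j$ with $W\le\delta$, and put

$$X_j:=(S_j-mH_j(\delta))/\sqrt\ell .$$

Let $\chi(i)$ be the probability that $W\le\delta$ given grade $i$. Then $F_j(\delta)$ is the average of χ over sample $j$.

Suppose for the moment that the grades are i.i.d. from π. Let $v_\pi$ be the variance of $\mathbf 1\{W\le\delta\}$, and let $\sigma^2\le v_\pi$ be the variance of χ. The choice of $n_0$ gives

$$\operatorname{cov}(H_i,H_j)=(1-\beta)^{|i-j|}\sigma^2/n_0,\qquad\operatorname{cov}(S_i,H_j)=\beta(1-\beta)^{j-i-1}\sigma^2\,\mathbf 1\{i<j\}.$$

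So $X$ is centred, and its covariance matrix, which does not depend on ℓ, is

$$\Sigma^\pi_{ij}(\delta)=(1-\varepsilon)\Bigl[\Bigl(v_\pi+\frac{\beta\sigma^2}{1-\beta}\Bigr)\mathbf 1\{i=j\}-\sigma^2\Bigl(\frac\beta{1-\beta}-\frac m{n_0}\Bigr)(1-\beta)^{|i-j|}\Bigr].$$

The matrix $((1-\beta)^{|i-j|})$ is positive definite. Hence (8) gives

$$\Sigma^\pi(\delta)\preceq\frac{1-\varepsilon}{1-\beta}\,v_\pi\,\mathrm{Id}\preceq(1-\varepsilon/2)\,v_\pi\,\mathrm{Id}.\tag{11}$$

For the uniform distribution $\pi_0$ we have $v_{\pi_0}=v$. Put $\eta_1:=\eta/5$. Let $\xi\in\mathbb R^J$ have a continuous, compactly supported density that is at most $1+\eta_1$ times the standard Gaussian density. Define

$$\Xi(\delta):=\bigl(v\,\mathrm{Id}-\Sigma^{\pi_0}(\delta)\bigr)^{1/2}\xi .$$

The matrix under the root is Lipschitz in δ and uniformly positive definite. So Ξ is bounded and Lipschitz, with non-random constants.

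In an active round, $|H_j(\delta)-\delta|$ and $|H_j'(\delta)-1|$ are at most $2\vartheta+O(\ell^{-1/2})$. For large ℓ it follows that

$$|G_j(\delta)-\varepsilon\ell\delta|\le3\vartheta\ell,\qquad|G_j'(\delta)-\varepsilon\ell|\le3\vartheta\ell\ \text{ a.e.}\tag{12}$$

For small ϑ, therefore, $G_j$ is increasing on $\mathcal I$ with values in $(0,\varepsilon\ell)$. This proves (a). It also shows that an active round has $S_j+\lfloor G_j(\delta)\rfloor$ errors.

For $1\le r\le J$, let $\psi_r$ be the density of $(\Xi_1(\delta),\ldots,\Xi_r(\delta))$. It is jointly continuous in δ and its argument, with uniformly bounded support. Let $\gamma_r$ be the density of $\mathcal N(0,v\,\mathrm{Id}_r)$, and let $X^\infty\sim\mathcal N(0,\Sigma^\pi(\delta))$. Truncating vectors to their first $r$ coordinates, put

$$\Psi_r(z):=\mathbb E\,\psi_r(z-X^\infty)/\gamma_r(z).$$

For $\pi=\pi_0$ the two covariances add up to $v\,\mathrm{Id}$, so $\Psi_r\le1+\eta_1$.

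If $\operatorname{dev}(\pi)\le2\vartheta$ and ϑ is small, (11) gives $\Sigma^\pi\preceq(1-\varepsilon/4)v\,\mathrm{Id}$. Since $\psi_r$ is bounded with bounded support, $\Psi_r(z)\to0$ as $|z|\to\infty$, uniformly in such π and in δ. On bounded sets of $z$, the function $\Psi_r$ is uniformly continuous in $(\pi,\delta,z)$. We can therefore fix ϑ and $z_0$ so that $(1+5\vartheta)(1+4\eta_1)<1+\eta$ and, whenever $\operatorname{dev}(\pi)\le2\vartheta$,

$$\Psi_r\le1+2\eta_1\ \text{ everywhere},\qquad\Psi_r(z)\le\eta_1/J\ \text{ for }|z|\ge z_0.\tag{13}$$

**Step 3: sampling from an urn.** Let $\mathbb P$ be the law of the block for the urn π and a given $N$. Let $\mathcal Q$ consist of $\mathbb P$ and its conditional laws given the value of one ordinary slot. We need three facts.

(i) *Each law in $\mathcal Q$ can be coupled with $\mathbb P$ so that at most two examples differ.* Order the whole urn at random. Swap the entry in the given slot with a uniformly chosen entry of the required grade, and give the slot the required value.

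(ii) *The law of the drawn grades under $\mathbb P$ has density at most $K_0$ with respect to i.i.d. sampling from π, where $K_0$ depends only on $d$.* The density is a ratio of multinomial probabilities. Its numerator is the probability that $M/2$ further independent draws complete the urn. Its denominator is the probability that $M$ independent draws reproduce the urn. A multinomial probability for $n$ draws equals $\prod_i\mathrm{Poi}_{n\pi(i)}(n_i)/\mathrm{Poi}_n(n)$, where $\mathrm{Poi}_t$ is the Poisson law with mean $t$. By Stirling's formula, $\max_i\mathrm{Poi}_t(i)$ has exact order $(1+t)^{-1/2}$, and for integer $t$ the maximum is attained at $i=t$. So the ratio is bounded.

(iii) *If $\ell\to\infty$ while π and δ converge, then under any laws from $\mathcal Q$ the vector $X$ converges in distribution to the corresponding $X^\infty$.* For i.i.d. grades this is the central limit theorem. Take $M$ i.i.d. grades and change randomly chosen surplus entries so as to obtain the composition of the urn. This is an exchangeable coupling with a random ordering of the urn, and each entry changes with probability $O(\ell^{-1/2})$. With $g_i$ denoting the grades, write

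$$X_j=\sum_ia_{ij}\chi(g_i)+\ell^{-1/2}\sum_{i\text{ in round }j}\bigl(\mathbf 1\{W_i\le\delta\}-\chi(g_i)\bigr),$$

where $\sum_ia_{ij}=0$ and $\sum_ia_{ij}^2=O(1)$. The changes $\Delta_i$ in $\chi(g_i)$ are exchangeable, so

$$\mathbb E\Bigl(\sum_ia_{ij}\Delta_i\Bigr)^2=\bigl(\mathbb E\Delta_1^2-\mathbb E\Delta_1\Delta_2\bigr)\sum_ia_{ij}^2\to0 .$$

Given the grades, the changes in the second sum are independent and centred, and they vanish at unchanged entries. Their contribution also tends to 0 in $L^2$. Together with (i), this proves (iii).

Under i.i.d. sampling, the distribution function of $W$ is linear between the points $i/d$. So (i), (ii) and the DKW inequality show that the probability that some sample fails can be made arbitrarily small by the choice of $A$, uniformly over urns, laws in $\mathcal Q$ and large ℓ. Fix $A$ so that this probability is at most

$$\min\Bigl(\eta_1,\ \frac{\eta_1}J\,\min_{r,\ \delta\in\mathcal I,\ |z|\le z_0}\frac{\gamma_r(z)}{\sup\psi_r}\Bigr).\tag{14}$$

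Part (c) now follows. A failure has probability at most $\eta_1$. The other two reasons for stopping have probability tending to 0, because $\operatorname{dev}\le\vartheta/2$ and $\rho<1-\bar u$.

**Step 4: reduction of (b) to counts.** Let $C_j(\delta)$ be the number of errors in round $j$, and let $b$ be the Binomial$(\ell,\delta)$ probability function. We will prove that, for large ℓ, all urns, all $N$ and δ, and all $c\in\{0,\ldots,\ell\}^J$,

$$\mathbb P\{C(\delta)=c\}\le(1+\eta)\prod_ib(c_i).\tag{15}$$

We will also prove that, if $c_j<\ell$ and δ is not the right end of $\mathcal I$,

$$\limsup_{t\downarrow0}\frac1t\,\mathbb P\{C(\delta)=c,\ C_j(\delta+t)>c_j\}\le(1+\eta)\frac{\ell-c_j}{1-\delta}\prod_ib(c_i).\tag{16}$$

Let us check that these imply (b). The errors, at all levels jointly, are exchangeable within each round. So (15) gives $\mu_\delta\le(1+\eta)B_\delta$, and $\nu_\delta$ is a probability distribution.

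Now fix ℓ. A new error can appear between δ and $\delta+t$ in three ways: an ordinary value lies in $(\delta,\delta+t]$; an idle random number lies there; or some $G_j(\delta)$ is within $O(t)$ of an integer. For small $t$, the last event produces at most one new error in round $j$. Given the grades, all these variables have a bounded joint density. Hence a new error has probability $O(t)$, so $\mu_\delta$ is continuous. Two or more new errors have probability $O(t^2)$.

Let $\mathcal U\subseteq\{0,1\}^L$ be upward closed. By (16) and exchangeability, the upper right derivative of $\mu_\delta(\mathcal U)$ is at most

$$(1+\eta)\sum_{(e,i)}\frac{B_\delta(e)}{1-\delta}=(1+\eta)\frac d{d\delta}B_\delta(\mathcal U).$$

The sum is over sequences $e\notin\mathcal U$ and coordinates $i$ such that changing $e_i$ from 0 to 1 gives an element of $\mathcal U$. So the continuous function $\nu_\delta(\mathcal U)$ has non-negative lower right derivative, and is non-decreasing.

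**Step 5: a common bound for (15) and (16).** Let $R\le N$ be the number of active rounds; it does not depend on ξ. Put $z_i:=(c_i-\ell\delta)/\sqrt\ell$. In an active round $i$, we have $C_i(\delta)=c_i$ exactly when

$$\Xi_i(\delta)\in z_i-X_i+[0,\ell^{-1/2}).\tag{17}$$

Let $\psi_r^+(z)$ be the maximum of $\psi_r$ on $z+[0,\ell^{-1/2}]^r$. Put $\Phi_0:=\mathbb P\{R=0\}$ and, for $r\ge1$,

$$\Phi_r:=\sup_{Q\in\mathcal Q}\frac{\mathbb E_Q\bigl[\mathbf 1\{R=r\}\,\psi_r^+(z-X)\bigr]}{\ell^{r/2}\prod_{i\le r}b(c_i)} .$$

Idle rounds have independent binomial counts. So the left side of (15) is at most $\prod_ib(c_i)\sum_r\Phi_r$.

For (16), split according to $R=r$. If $r<j$, round $j$ is idle, and a new error appears in it at rate $(\ell-c_j)/(1-\delta)$. If $r\ge j$, there are two possibilities.

- A new forced error requires, by (12), that $\Xi_j(\delta)$ lie in the top fraction $(\varepsilon+3\vartheta)\ell t$ of the interval (17).
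- A new ordinary error requires one of $m$ values, each with density at most $1+\operatorname{dev}(\pi)$, to lie in $(\delta,\delta+t]$. Conditioning on that value gives a law in $\mathcal Q$.

Consequently both (15) and (16) follow from

$$\sum_{r=0}^N\kappa_r\Phi_r\le1+\eta.\tag{18}$$

Here all $\kappa_r$ equal 1 in the case of (15). In the case of (16), $\kappa_r=1$ for $r<j$, and

$$\kappa_r=\bigl(1+3\vartheta+\operatorname{dev}(\pi)\bigr)\frac{\ell(1-\delta)}{\ell-c_j}\qquad\text{for }r\ge j .$$

Put $D_r:=\sum_{i\le r}\ell\,\mathrm{kl}(c_i/\ell,\delta)$. Then $\kappa_r\le K(1+D_r)$. Indeed, if $r\ge j$, then either $c_j/\ell\le(1+\delta)/2$ and $\kappa_r$ is bounded, or $D_r\ge\ell/K$ while $\kappa_r=O(\ell)$.

**Step 6: the tails.** We show that, for some $\lambda'>0$,

$$\Phi_r\le Ke^{-\lambda'D_r}.\tag{19}$$

Couple $Q\in\mathcal Q$ with $\mathbb P$ as in (i). In the data distributed as $\mathbb P$, consider the following frequencies of the event $W\le\delta$:

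- $p_i$ in sample $i$, for $0\le i<r$;
- $q_i$ in the other $m-k$ ordinary slots of round $i$, for $1\le i<r$;
- $q_r$ in all $m$ ordinary slots of round $r$.

Let ω be the probability that $W\le\delta$ when the grade is drawn from π. Put

$$T:=n_0\,\mathrm{kl}(p_0,\omega)+m\,\mathrm{kl}(q_r,\omega)+\sum_{1\le i<r}\bigl[k\,\mathrm{kl}(p_i,\omega)+(m-k)\,\mathrm{kl}(q_i,\omega)\bigr].$$

Under i.i.d. sampling the $2r$ terms are independent, and by Chernoff's bound each exceeds $t$ with probability at most $2e^{-t}$. So $\mathbb E\exp(T/(1+\lambda/4))\le K$. By (ii) the same holds under $\mathbb P$.

Suppose that the data distributed as $Q$ satisfy $R=r$ and $\psi_r^+(z-X)>0$. Then $z_i-X_i=O(1)$ for $i\le r$, and none of the samples $0,\ldots,r-1$ fails. Hence $p_0,\ldots,p_{r-1}$ and $H_1(\delta),\ldots,H_r(\delta)$ are within $O(\ell^{-1/2})$ of each other and within $3\vartheta$ of δ. It follows that

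$$c_i/\ell=\delta+(1-\varepsilon)(1-\rho)(q_i-p_i)+O(\ell^{-1/2})\qquad(1\le i<r),$$

$$c_r/\ell=\delta+(1-\varepsilon)(q_r-p_0)+O(\ell^{-1/2}).$$

For $q$ in a compact subset of $(0,1)$, changing $q$ by $O(\ell^{-1/2})$ changes $\ell\,\mathrm{kl}(q,\delta)$ by $O(\sqrt\ell\,|q-\delta|+1)$. By Pinsker's inequality, this is at most an arbitrarily small multiple of $\ell\,\mathrm{kl}(q,\delta)$ plus a constant.

Apply (9) to the rounds $i<r$ and (10) to round $r$. By the definition of JS as a minimum, the right sides, multiplied by ℓ, add up to at most $T$. Thus

$$T\ge(1+\lambda/2)D_r-K .$$

By Markov's inequality, the numerator of $\Phi_r$ is at most $K\exp\bigl(-\frac{1+\lambda/2}{1+\lambda/4}D_r\bigr)$. Its denominator is at least $2^{-r/2}e^{-D_r}$, by the standard bound $b(c)\ge(2\ell)^{-1/2}e^{-\ell\,\mathrm{kl}(c/\ell,\delta)}$. This proves (19).

**Step 7: the centre.** Suppose that (18) fails along a sequence $\ell\to\infty$. Pass to a subsequence on which $N$ and $j$ are constant, π and δ converge, and each $z_i$ converges in $[-\infty,\infty]$.

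Let θ be the probability that $V\vartheta$ is at least the limit of $\operatorname{dev}(\pi)$. The grade distribution of sample 0 converges in probability to the limit of π. Since $V$ has a continuous law, the test against $V\vartheta$ is passed with probability tending to θ, asymptotically independently of $X$. In particular, $\limsup\Phi_0\le1-\theta+\eta_1$.

Consider $r\ge1$. If $(z_1,\ldots,z_r)$ is unbounded, then $D_r\to\infty$ by Pinsker's inequality, and $\kappa_r\Phi_r\to0$ by (19).

Otherwise $\kappa_r$ is bounded, and the denominator of $\Phi_r$ tends to $\gamma_r(z)$ by the de Moivre–Laplace theorem. If $\theta=0$, then $\Phi_r\to0$. If $\theta>0$, the limit of $\operatorname{dev}(\pi)$ is at most $2\vartheta$, so $\limsup\kappa_r\le1+5\vartheta$. By (iii) and (13),

$$\limsup\Phi_r\le\theta\,\Psi_r(z)\le\theta(1+2\eta_1).$$

For $1\le r<N$ we also have $\limsup\Phi_r\le\eta_1/J$. When $|z|\ge z_0$ this follows from (13). When $|z|<z_0$ it follows from (14), because $R=r<N$ means that sample $r$ fails.

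Adding the terms gives

$$\limsup\sum_r\kappa_r\Phi_r\le1-\theta+\eta_1+(1+5\vartheta)\bigl(\theta(1+2\eta_1)+\eta_1\bigr)\le(1+5\vartheta)(1+4\eta_1)<1+\eta .$$

This contradiction proves (18), and with it (b). ∎

### Proof of Theorem 2

**Exact validity.** The epochs are independent, so it suffices to consider one of them. The errors at its idle trials are determined by their own random numbers.

Condition on the data in steps 1 and 2 and on the losses in step 3. This fixes $\bar u$ and the grading. We may assume that step 3 yields enough labels, since otherwise the epoch is idle. By the extension rule of §5, it suffices to treat $\delta\in\mathcal I$.

Independent grades can be generated by first forming an urn from $M$ independent grades and then drawing without replacement. The losses are independent of the grades. So the error sequence of a working block has law $\mathbb E\mu_\delta^{\pi',N'}$.

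Until the correction block occurs, $(\pi',N')$ is independent of all earlier coins and errors. Given those coins and errors, the next block therefore has error law

$$\frac1{1+\eta}\,\mathbb E\mu_\delta^{\pi',N'}+\frac\eta{1+\eta}\,\mathbb E\nu_\delta^{\pi',N'}=B_\delta .$$

After a correction block all blocks are idle, and so they also have conditional law $B_\delta$. The errors are thus independent Bernoulli(δ), whatever $P$ and $u$ are.

**Asymptotic optimality.** Fix $P$ and an admissible pair $(u,\delta)$, so that $u\le1/2$. Consider an epoch of order $s\to\infty$.

Given $\hat P$, let $p^*$ be defined like $\hat p$, with probabilities under $P$ in place of the empirical frequencies. For a random example and a random τ, the variable $p^*(x,y,\tau)$ is uniform on $[0,1]$. With probability tending to 1, all of the following hold:

- $u\le\bar u\le u+3/s$;
- $\sup|\hat p-p^*|\le\vartheta/(4s)$, and hence the grade distribution has $\operatorname{dev}\le\vartheta/2$;
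- step 3 yields enough labels;
- no correction block occurs (its probability is at most $s\eta=1/s$).

By Proposition 1(c), the expected fraction of trials in the epoch that are not ordinary tends to 0. By Lemma 1, the distance from δ to $\mathcal I$ tends to 0 in probability; for $u=1/2$, note that $\bar u=1/2$ with probability tending to 1. Fix $t<\delta$. Except with probability $o(1)$, the region at an ordinary trial is then contained in $\{y:p^*(x,y,\tau)>t\}$.

We now bound the probability that this set is uncertain. Condition on $\hat P$, and let $\hat y(x)$ be the label used in its version of (5). Put

$$\hat f(x):=\max_y\hat P(y\mid x),\qquad\Delta:=\mathbb E\max_y|\hat P(y\mid x)-P(y\mid x)|.$$

All labels $y\ne\hat y(x)$ have the same $p^*(x,y,\tau)$. Let $\mathcal C$ be the set of $(x,\tau)$ for which this common number is at most $t$. On $\mathcal C$ the set has at most one label.

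If $t\ge P\{y\ne\hat y(x)\}$, then $\mathcal C$ contains every $(x,\tau)$. Otherwise, uniformity of $p^*$ gives $\mathbb P\{(x,\tau)\in\mathcal C,\ y\ne\hat y(x)\}=t$, and so

$$\mathbb E\,\mathbf 1_{\mathcal C}(1-\hat f)\ge t-\Delta .$$

Let $0<t'<t-2\Delta$, and let φ attain the minimum in (1) at level $t'$. Then $\mathbb E\,\varphi(1-\hat f)\le t'+\Delta<t-\Delta$. The set $\mathcal C$ is an upper level set of $\hat f$ with randomised ties. By the Neyman–Pearson lemma, it minimises the integral of $1-\hat f$ among randomised sets of at least its probability. Hence $\mathbb P(\mathcal C)\ge\mathbb E\varphi=1-\mathbf S(t')$.

By consistency, $\Delta\to0$ in probability. Letting $t'$ and $t$ increase to δ and using continuity of $\mathbf S$, we find that the expected fraction of uncertain predictions in an epoch of order $s$ is at most $\mathbf S(\delta)+o(1)$.

The numbers of uncertain predictions in different epochs are independent. The $i$th has variance $O(i^{1/2})$, and the first $i$ epochs contain at least $i$ trials. Kolmogorov's strong law therefore gives $\limsup_n\mathrm{Unc}_n^\delta/n\le\mathbf S(\delta)$ almost surely along the ends of the epochs. The same holds along all $n$, because the $i$th epoch has length $o(i)$. Together with (2), this completes the proof. ∎
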